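\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ehom}{E_{\mathrm{hom}}}
\newcommand{\Ehet}{E_{\mathrm{het}}}
\newcommand{\Hhom}{H_{\mathrm{hom}}}
\newcommand{\Hhet}{H_{\mathrm{het}}}

\title{Energy Versus Redundancy in Noisy Formulas:\\ A Critical Device Exponent for Heterogeneous Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula of noisy gates can be made reliable by giving its gates more energy or by adding redundant gates. Chatterjee and Varshney asked for the least total energy and proved lower bounds. We determine its growth, to the precision stated below. We assume bounded fan-in, a fixed positive minimum energy per gate, and a fixed output error probability below $1/2$. Consider the hardest function that has a noiseless formula with $L$ gates. Suppose that a gate of energy $E$ fails with probability proportional to $\exp(-cE^\beta)$, where $0<\beta\le1$. Then gates at a common operating point need energy $\Theta(L(\ln L)^{1/\beta})$, and gates at individual operating points need $L(\ln L)^{\min(1/\beta,\alpha)+o(1)}$. The exponent $\alpha>1$ depends only on the gate library. It is $2$ for \textsc{nand} gates and $\log_23$ for general three-input gates. In the worst case, heterogeneity therefore saves an unbounded factor when $\beta<1/\alpha$ and only a constant factor when $\beta>1/\alpha$. For polynomially decaying failure probability, the two energies are $L\exp(\Theta(\sqrt{\ln L}))$ and $L(\ln L)^{\Theta(1)}$. Finally, for \textsc{nand} gates with the stretched exponential law, we find the minimum energy of every read-once \textsc{and-or} function of $n$ variables to within a factor $O((\ln\ln n)^{1/\beta})$. The answer is a closed form computable in linear time, and we construct a formula that attains it.
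\end{abstract}

\section{Introduction}
Lowering the supply of a nanoscale gate saves energy and makes the gate fail more often. The form of this tradeoff depends on the device. Failure probability falls exponentially with energy at the thermal limit of CMOS \cite{Kish}, and roughly as $\exp(-c\sqrt E)$ in spin devices \cite{Butler,CV}. Polynomial laws serve as approximate models of other devices. Reliability can also be obtained from redundancy \cite{vN}. A designer must decide how much of each resource to use, and whether it pays to run different gates at different operating points.

Chatterjee and Varshney \cite{CV} posed this problem for formulas, that is, tree-structured circuits, and for feedforward neural networks. For $n$-input formulas whose gates share one operating point, they gave lower bounds of order $n(\ln\ln n)^{1/\beta}$ for the law $\exp(-cE^\beta)$ and $n(\ln n)^{1/\beta}$ for the law $E^{-\beta}$. For gates with individual operating points, their bound on symmetric trees is linear in $n$. They took this as evidence for the value of heterogeneous gates and derived a heuristic allocation rule. Their bounds come from necessary conditions for reliability, so they leave open the true minimum energy and the true benefit of heterogeneity. They named provably optimal allocation as an open problem.

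Here we address these questions for formulas. All minima are taken over both the layout of the formula and the energies of its gates.

\subsection{Contributions}
Let $\Hhom(L)$ and $\Hhet(L)$ be the worst-case energy, per gate of a noiseless $L$-gate formula, needed to compute the same function reliably with homogeneous and heterogeneous gates. We assume bounded fan-in, fixed output error, and a fixed positive minimum energy per gate. For the device laws of \cite{CV} we obtain the following.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Failure probability & $\Hhom(L)$ & $\Hhet(L)$\\ \hline
$\exp(-cE^\beta)$, \ $1/\alpha<\beta\le1$ & $\Theta((\ln L)^{1/\beta})$ & $\Theta((\ln L)^{1/\beta})$\\
$\exp(-cE^\beta)$, \ $0<\beta\le1/\alpha$ & $\Theta((\ln L)^{1/\beta})$ & $(\ln L)^{\alpha+o(1)}$\\
$(1+E)^{-\beta}$, \ $\beta>0$ & $\exp(\Theta(\sqrt{\ln L}))$ & $(\ln L)^{\Theta(1+1/\beta)}$
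\end{tabular}
\end{center}

The number $\alpha\in(1,2]$ measures how large a formula must be to outvote a given number of faults. The first two rows have a simple reading. An error probability of $1/L$ can be bought with energy at price $(\ln L)^{1/\beta}$, or with redundancy at price $(\ln L)^\alpha$. Heterogeneous formulas essentially pay the lower price, and homogeneous formulas always pay the first. These rows are special cases of general laws. Theorem~\ref{thm:hom} covers every physical energy-failure function, and Theorem~\ref{thm:het} covers every one that decays faster than all powers.

We then treat individual functions (Sec.~\ref{sec:tree}). In a read-once \textsc{and-or} tree with $n$ variables, the path to variable $i$ splits $\ln n$ into a part $a_i$ collected at \textsc{or} gates and a part $b_i$ collected at \textsc{and} gates. For heterogeneous \textsc{nand} gates with the law $\exp(-cE^\beta)$, the minimum energy is
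\[
\ln n\sum_{i=1}^n\bigl(1+\min(a_i,b_i)\bigr)^{\min(1/\beta,2)-1}
\]
up to a factor $O((\ln\ln n)^{1/\beta})$. In particular, no such tree admits linear energy.

The main new tool propagates two signal-to-noise ratios at once, one for each value of an input bit. It shows that a gate cannot improve both ratios as much as it could improve either one alone.

\subsection{Related Work}
For circuits with unrestricted fan-out, $O(L\ln L)$ gates at one constant noise level suffice \cite{vN,Pip85}. The larger overheads in the table are thus specific to formulas. Functions of sensitivity $s$ need $\Omega(s\ln s)$ noisy gates \cite{DO,PST,GG}. Antoniadis \emph{et al.} \cite{ABNPS} carried this bound over to energy. They and Barcelo \emph{et al.} \cite{BNPS} also exhibited circuits on which unequal supply voltages save energy. Yang, Grover, and Kar \cite{YGK} studied voltage scaling in coded circuits for linear maps. The sensitivity bound gives at most one logarithmic factor and does not detect the transition at $\beta=1/\alpha$.

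The bounds of \cite{CV} use mutual information propagation \cite{Pip88,ES}, in which a gate of noise $\epsilon$ costs a factor $(1-2\epsilon)^2$. This changes exponents by $O(\epsilon)$. Our homogeneous bound tracks the accumulation of noise and changes the exponent of the size by $\Omega(1/\ln(1/\epsilon))$.

The value $\alpha=2$ goes back to the length--width bound of Moore and Shannon \cite{MS}. Boppana \cite{Bop} and Dubiner and Zwick \cite{DZ} proved related lower bounds for amplification, and Gupta and Mahajan \cite{GM} considered majority gates. Quadratic bounds of this kind assume that the output error is very small. Here the output error is a constant, and the work of protecting different inputs may be interleaved arbitrarily. We show that the amplification cost must nevertheless be paid separately for a constant fraction of the inputs.

We borrow three standard devices. These are the transfer of gate noise to input wires \cite{DO}, the cutting of a tree into small pieces \cite{Brent}, and the reluctant inputs of \textsc{and-or} trees \cite{SW}.

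\section{Models}
\subsection{Boolean Formulas}
Fix $k\ge2$ and $\delta\in(0,\frac12)$. A \emph{formula} is a rooted tree whose internal nodes are gates and whose leaves carry variables or constants. Leaves are noiseless, and a variable may label many of them. Gates come from one of two libraries. The library $\mc N_k$ consists of the \textsc{nand} gates with at most $k$ inputs, as in \cite{CV}; the case of \textsc{nor} gates is dual. The library $\mc B_k$ consists of all boolean gates with at most $k$ inputs.

A gate $g$ with energy $E_g$ flips its output with probability $\epsilon_g=\chi(E_g)$, independently of the other gates. The energy of the formula is $\sum_gE_g$. We require $E_g\ge E_{\min}$, where $E_{\min}>0$ is a constant with $\chi(E_{\min})\le\frac12$. This assumption excludes gates that compute for free. A formula is \emph{homogeneous} if all $E_g$ are equal. It is \emph{$\delta$-reliable} for $F$ if, on every input $x$, it outputs $F(x)$ with probability at least $1-\delta$.

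\begin{definition}
Fix a library. Let $\Ehet(F)$ be the infimum of the energies of $\delta$-reliable formulas for $F$, and $\Ehom(F)$ the infimum over homogeneous ones. Let $\Hhet(L)$ and $\Hhom(L)$ be the maxima of $\Ehet(F)/L$ and $\Ehom(F)/L$ over functions that have a noiseless formula with at most $L$ gates in the library.
\end{definition}

Write $x^i$ for $x$ with bit $i$ flipped. Variable $i$ is \emph{sensitive} at $x$ if $F(x^i)\ne F(x)$. The letters $c,C$ denote positive constants that may change from line to line. These and all implied constants may depend on $k,\delta,\chi,E_{\min}$, but not on the function computed. We take $L$ and $n$ to be large.

\subsection{\textsc{And-Or} Trees}
An \emph{\textsc{and-or} tree} is a function given by a tree of two-input \textsc{and} and \textsc{or} gates whose leaves are literals of $n$ distinct variables. By De Morgan's laws, every read-once \textsc{nand} or \textsc{nor} formula without constants has this form. Such a function has a formula with $O(n)$ gates in either library.

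Let $n_v$ be the number of leaves below node $v$. Set $a_v=b_v=0$ at the root. For a child $j$ of $v$, set
\begin{equation}\label{eq:ab}
(a_j,b_j)=\begin{cases}
(a_v+\ln(n_v/n_j),\ b_v)&\text{if $v$ is an \textsc{or} gate,}\\
(a_v,\ b_v+\ln(n_v/n_j))&\text{if $v$ is an \textsc{and} gate.}
\end{cases}
\end{equation}
Then $a_v+b_v=\ln(n/n_v)$. We write $(a_i,b_i)$ for the pair at the leaf of variable $i$, so that $a_i+b_i=\ln n$.

\section{Preliminaries}
\subsection{Energy-Failure Functions}
Following \cite{CV}, we assume that $\chi$ is \emph{physical}: strictly decreasing, convex, differentiable, and tending to $0$. Call $u_g=\ln(1/\epsilon_g)$ the \emph{strength} of gate $g$. Strengths are at least $u_0=\ln(1/\chi(E_{\min}))\ge\ln2$, and strength $u$ costs energy
\[
\Psi(u)=\chi^{-1}(e^{-u}).
\]
The \emph{stretched exponential} law $\chi(E)=\epsilon_0\exp(-cE^\beta)$, with $0<\beta\le1$, has $\Psi(u)=\Theta(u^{1/\beta})$. The \emph{polynomial} law $\chi(E)=\epsilon_0(1+E)^{-\beta}$, with $\beta>0$, has $\Psi(u)=\Theta(e^{u/\beta})$. We also use
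\[
U_g=\ln(2k/\epsilon_g),\qquad\text{which satisfies}\qquad 2<U_g\le Cu_g .
\]

\subsection{Amplifiers}
An \emph{amplifier} is a read-once formula of nonconstant monotone gates with at most $k$ inputs. Give its leaves positive weights. It has \emph{distance} $W$ if output $1$ requires ones of total weight at least $W$, and output $0$ requires zeros of total weight at least $W$. Weights equal $1$ unless stated otherwise.

\begin{definition}
For real $r>0$, let $N_k(r)$ be the least number of leaves in an amplifier of distance $r$. Let
\[
\alpha_k=\inf_{r\in\{2,3,\dots\}}\frac{\ln N_k(r)}{\ln r}.
\]
The \emph{exponent} $\alpha$ of the library is $2$ for $\mc N_k$ and $\alpha_k$ for $\mc B_k$.
\end{definition}

The next three lemmas are combinatorial. Their proofs are in the Appendix.

\begin{lemma}\label{lem:alpha}
We have $\alpha_2=2$ and $\alpha_3=\log_23$. For every $k\ge3$,
\[
1+\frac{\ln2}{\ln(2ek)}\le\alpha_k\le\frac{\ln k}{\ln\lceil k/2\rceil}.
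\]
\end{lemma}

\begin{lemma}\label{lem:weighted}
An amplifier with leaf weights $w_\ell$ and distance $W>0$ satisfies $\sum_\ell w_\ell^{\alpha_k}\ge W^{\alpha_k}$.
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $1\le m\le M$. In a formula with at most $M$ gates, one can mark at most $2M/m$ gates so that each connected component of unmarked gates, called a \emph{piece}, has at most $m$ gates and is fed by at most one marked gate. There are at most $2kM/m+1$ pieces.
\end{lemma}

Call $\bar\alpha$ \emph{admissible} if $\bar\alpha=\ln q/\ln r$ for an amplifier with $q$ leaves and integer distance $r\ge2$ that can be written as a read-once formula in the library. The formula $(y_1\wedge y_2)\vee(y_3\wedge y_4)$ shows that $2$ is always admissible. In either library, admissible values come arbitrarily close to $\alpha$.

\subsection{Restoration}
All our worst-case upper bounds come from one recursion. For $m\ge1$ and $u\ge u_0$, let $R(m,u)$ be the infimum of the numbers $R$ such that every formula with at most $m$ gates has an $e^{-u}$-reliable equivalent of energy at most $mR$. The union bound gives
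\begin{equation}\label{eq:base}
R(m,u)\le\Psi(u+\ln m).
\end{equation}

\begin{lemma}\label{lem:restore}
Let $\bar\alpha$ be admissible. There are constants $C_1\ge1$ and $u_1\ge\max(1,u_0,\ln\frac1\delta)$ such that, for $u_1\le u\le u'$ and $1\le m\le M\le me^{u'}$,
\[
R(M,u')\le C_1\Bigl(\frac{u'}u\Bigr)^{\bar\alpha}\max\Bigl\{R(m,u),\frac{\Psi(3u')}m\Bigr\}.
\]
The construction uses copies of the smaller formulas and adds only gates of strength $3u'$. The constant $C_1$ depends only on the library and $\bar\alpha$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:cut}. Consider a piece fed by a marked gate with value $y$. Let $f_0$ and $f_1$ be the formulas obtained from the piece by setting $y$ to $0$ and $1$. In $\mc B_k$, rewrite the piece as $f_0\oplus(y\wedge(f_0\oplus f_1))$. In $\mc N_k$ the piece is increasing or decreasing in $y$, and we rewrite it as $f_0\vee(y\wedge f_1)$ or $f_1\vee(\bar y\wedge f_0)$ accordingly. Each expression reads $y$ once. We obtain a frame of $O(M/m)$ gates with $O(M/m)$ slots, each slot holding a formula of at most $m$ gates.

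Let the amplifier have $q$ leaves and distance $r$. If its inputs are independent estimates of one bit, each wrong with probability at most $p$, its noiseless output is wrong with probability $p'\le2^qp^r$. Thus $2^qp'\le(2^qp)^r$. Feed $e^{-u}$-reliable copies of a slot into $d$ levels of amplifiers. For $u\ge2q\ln2$, the error is at most $\exp(-r^du/2)$. Take the least $d$ with $r^du\ge6u'$. The error is then at most $e^{-3u'}$, and the number of copies is $q^d\le(6ru'/u)^{\bar\alpha}$.

The frame and the amplifiers have $O((M/m)(u'/u)^{\bar\alpha})$ gates. Give them strength $3u'$. The probability that one of them fails, or that some slot is outvoted, is $O(e^{u'}(u')^{\bar\alpha}e^{-3u'})$. This is at most $e^{-u'}$ if $u_1$ is large. Adding the energies proves the bound.
\end{IEEEproof}

Note that $\Hhet(L)\le R(L,u)$ for every $u\ge u_1$.

\subsection{Sensitive Inputs of Trees}
\begin{lemma}\label{lem:mu}
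For an \textsc{and-or} tree $F$ there are distributions $\mu_0$ on $F^{-1}(0)$ and $\mu_1$ on $F^{-1}(1)$ with the following properties. Variable $i$ is sensitive with probability $e^{-b_i}$ under $\mu_0$ and $e^{-a_i}$ under $\mu_1$. Given that it is sensitive, the other variables have the same law under both distributions.
\end{lemma}
\begin{IEEEproof}
Give the root the value $0$ or $1$ and proceed downwards. At an \textsc{or} gate of value $0$ or an \textsc{and} gate of value $1$, pass the value to both children. At any other gate $v$, choose a child $j$ with probability $n_j/n_v$, pass the value to it, and give its sibling the opposite value.

Variable $i$ is sensitive exactly when the siblings along its path have value $0$ at \textsc{or} gates and $1$ at \textsc{and} gates. This happens exactly when every choice made on the path follows the path. If the root has value $0$, these choices occur at the \textsc{and} gates, and by \eqref{eq:ab} they all succeed with probability $e^{-b_i}$. The other case is symmetric. In both cases the side subtrees are then generated independently from the same values.
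\end{IEEEproof}

\section{Formulas from Homogeneous Gates}
\subsection{Computation Energy per Gate}
A gate that passes small changes of an input also passes the noise on that input. A gate that suppresses this noise needs several inputs to carry the same signal. We first make this tradeoff quantitative, for arbitrary gate strengths.

Fix an input $x$ and a set $I$ of variables. Let $p_v$ be the probability that node $v$ outputs $1$, and let $\sigma_v^2=p_v(1-p_v)$. For a gate $v$, let $G_v(y)\in\{\epsilon_v,1-\epsilon_v\}$ be its probability of output $1$ on inputs $y$. Extend $G_v$ to real arguments so that it is affine in each one. The children of $v$ are independent, so $p_v=G_v((p_j)_j)$. For a child $j$ put
\[
\theta_j=\bigl|\partial_jG_v((p_{j'})_{j'})\bigr|\in[0,1],\qquad z_j=1-\theta_j .
\]
Call a node \emph{relevant} if its subtree has a leaf labelled by a variable in $I$. For relevant nodes define
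\[
T_\ell=1\ \text{ at a leaf},\qquad T_v=\sum_j\Bigl(1-\frac{z_j}k\Bigr)T_j\quad\text{and}\quad\lambda_v=\ln\frac{T_v}{\sigma_v^2}\ \text{ at a gate}.
\]
Here and in the next lemma, sums over $j$ run over the relevant children of $v$.

\begin{lemma}\label{lem:flow}
Every relevant gate $v$ satisfies $\sum_{i\in I}|p_v(x^i)-p_v(x)|\le T_v$. Moreover, for every nonnegative, nondecreasing, convex function $h$ on $\mathbb R$,
\begin{equation}\label{eq:flow}
T_vh(\lambda_v)\le\sum_{j\text{ a leaf}}h(U_v)+\sum_{j\text{ a gate}}e^{-z_j/k}\,T_j\,h(\lambda_j+2U_vz_j).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Change the arguments of $G_v$ from $p_j(x)$ to $p_j(x^i)$ one at a time, in uniformly random order. All partial derivatives on the unit cube have absolute value at most $1$. Child $j$ comes first with probability at least $1/k$, and then its derivative has absolute value $\theta_j$. Hence
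\[
|p_v(x^i)-p_v(x)|\le\sum_j(1-z_j/k)\,|p_j(x^i)-p_j(x)|.
\]
The first claim follows by induction.

Let $Y$ be the vector of outputs of the children. The law of total variance and the orthogonal expansion of $G_v(Y)$ give
\[
\sigma_v^2=\epsilon_v(1-\epsilon_v)+\Var G_v(Y)\ge\sum_js_j,\qquad s_j=\theta_j^2\sigma_j^2+e^{-U_v}.
\]
The numbers $\pi_j=(1-z_j/k)T_j/T_v$ sum to $1$, and $\sigma_v^2/T_v\ge\sum_j\pi_js_j/T_j$. Two uses of Jensen's inequality give
\[
T_vh(\lambda_v)\le\sum_j(1-z_j/k)\,T_j\,h\bigl(\ln(T_j/s_j)\bigr).
\]
For a leaf, $\ln(T_j/s_j)=U_v$. For a gate,
\[
s_j\ge\sigma_j^2\max(\theta_j^2,e^{-U_v})\ge\sigma_j^2e^{-2U_vz_j}.
\]
The last step is clear if $z_j\ge\frac12$. Otherwise it follows from $\theta_j\ge e^{-2z_j}$ and $U_v>2$. This proves \eqref{eq:flow}.
\end{IEEEproof}

\begin{theorem}\label{thm:hom}
For either library and every physical $\chi$,
\[
c\min_{u\ge u_0}\Psi(u)L^{c/u}\le\Hhom(L)\le C\min_{u\ge u_0}\Psi(u)L^{C/u}.
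\]
Moreover, every \textsc{and-or} tree $F$ on $n$ variables has $\Ehom(F)\ge cn\min_{u\ge u_0}\Psi(u)n^{c/u}$.
\end{theorem}
\begin{IEEEproof}
Take a $\delta$-reliable formula for the tree $F$ with $N$ gates of strength $u$, and put $U=u+\ln2k$. At least $n/2$ variables label at most $2kN/n$ leaves each. By Lemma~\ref{lem:mu}, each variable is sensitive with probability at least $1/(2\sqrt n)$ under $(\mu_0+\mu_1)/2$. So at some input $x$, a set $I$ of $s\ge\sqrt n/4$ of these variables is sensitive.

Apply Lemma~\ref{lem:flow} with $h(\lambda)=e^{\eta\lambda}$, where $\eta=1/(2kU)$. Each gate term in \eqref{eq:flow} equals $T_jh(\lambda_j)$, and each leaf term is less than $2$. At the root, $T\ge(1-2\delta)s$ and $\lambda\ge\ln T$. Therefore
\[
\bigl((1-2\delta)s\bigr)^{1+\eta}\le 2s\cdot\frac{2kN}n .
\]
This gives $N\ge cn^{1+\eta/2}\ge cn^{1+c/u}$. Multiplying by $\Psi(u)$ proves the claim for trees. Taking $n=\Theta(L)$ gives the lower bound on $\Hhom(L)$.

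For the upper bound, suppose first that $u\ge3u_1$. A formula with at most $e^{u/3}$ gates of strength $u$ is $e^{-u/3}$-reliable. Apply the construction of Lemma~\ref{lem:restore} repeatedly, with both error exponents equal to $u/3$. All gates then have strength $u$. Each step multiplies the permitted size by up to $e^{u/3}$, and multiplies the bound on energy per original gate by $C_1$. At most $3\ln L/u$ steps are needed, which gives $\Psi(u)L^{C/u}$. If $u<3u_1$, use strength $3u_1$ at the cost of a constant factor.
\end{IEEEproof}

\subsection{Energy Bounds for Device Technologies}
\begin{corollary}\label{cor:hom}
For the stretched exponential law, $\Hhom(L)=\Theta((\ln L)^{1/\beta})$. For the polynomial law, $\Hhom(L)=\exp(\Theta(\sqrt{\ln L}))$. The same estimates, with $n$ in place of $L$, hold for $\Ehom(F)/n$ for every \textsc{and-or} tree $F$.
\end{corollary}
\begin{IEEEproof}
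In the first case put $u=t\ln L$ in Theorem~\ref{thm:hom}, and note that $t^{1/\beta}e^{c/t}$ has a positive minimum over $t>0$. In the second case minimize $u/\beta+c\ln L/u$.
\end{IEEEproof}

\begin{remark}
Giving every gate of a noiseless formula the failure probability $\delta/L$ costs $O((\ln L)^{1/\beta})$ per gate under the stretched exponential law. For homogeneous gates of this kind, redundancy therefore saves at most a constant factor on every \textsc{and-or} tree.
\end{remark}

\section{Formulas from Heterogeneous Gates}
\subsection{Signal-to-Noise Propagation}
Fix a $\delta$-reliable formula for $F$ whose root is a gate. For a leaf $\ell$, let $\epsilon_\ell,u_\ell,U_\ell$ be the values at its parent. Let $\mc L_i$ be the set of leaves labelled by variable $i$, and put
\[
\mc E_i=\sum_{\ell\in\mc L_i}\Psi(u_\ell).
\]
The energy of the formula is at least $\frac1k\sum_i\mc E_i$.

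We first move some noise from the gates to the leaves. For each variable leaf let $\kappa_\ell=\epsilon_\ell/k$. Let $Z_\ell\in\{-\kappa_\ell,1+\kappa_\ell\}$ be independent random variables whose means are the values of the leaves. For either value, $\Var Z_\ell=\kappa_\ell(1+\kappa_\ell)$. Constant leaves keep their values. At gates put $Z_v=G_v((Z_j)_j)$, so that $\mathbb EZ_v=p_v$. Every gate has $Z_v\in[0,1]$, because by induction
\[
|2Z_v-1|\le(1-2\epsilon_v)\prod_j\bigl(|Z_j|+|1-Z_j|\bigr)\le(1-2\epsilon_v)(1+2\epsilon_v/k)^k\le1.
\]

An \emph{edge in direction $i$} is a pair $(x,x^i)$ with $F(x)=0$ and $F(x^i)=1$. Fix such an edge. Let $\bar Z_v$ be the conditional expectation of $Z_v$ given $(Z_\ell)_{\ell\in\mc L_i}$. It is obtained by replacing all other leaves by their means, so it is the same function under both inputs. We may therefore discard the subtrees that contain no leaf of $\mc L_i$. In the remaining tree, $\bar Z_v$ is a multi-affine function of the independent variables $\bar Z_j$ at its children. Define
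\[
\Delta_v=\mathbb E_{x^i}\bar Z_v-\mathbb E_x\bar Z_v,\qquad
A_v=\frac{\Delta_v^2}{\Var_x\bar Z_v},\qquad
B_v=\frac{\Delta_v^2}{\Var_{x^i}\bar Z_v},
\]
with $A_v=B_v=0$ if $\Delta_v=0$. If $\Delta_v\neq0$, both variances are positive, since the two laws have the same support. At a leaf, $1+A_\ell=1+B_\ell\le e^{U_\ell}$. We write $A,B$ for the values at the root and call them the \emph{ratios} of the edge.

\begin{lemma}\label{lem:share}
Let $K=1/(4(1-2\delta)^2)$, and let $F$ be an \textsc{and-or} tree. One can choose an edge in each direction $i$, with ratios $A^{(i)},B^{(i)}$, so that
\[
\sum_i\xi_i\le2Kn,\qquad\text{where }\ \xi_i=\frac{e^{a_i}}{A^{(i)}}+\frac{e^{b_i}}{B^{(i)}}.
\]
Also, for any $F$, every edge has $A,B\ge1/K$.
\end{lemma}
\begin{IEEEproof}
Fix an input. The conditional expectations of the root value given the disjoint sets $\mc L_i$ are orthogonal projections, and after centering they are mutually orthogonal. Their variances thus sum to at most the variance of the root value, which is at most $\frac14$. On every edge, $\Delta\ge1-2\delta$ at the root. Hence $\sum1/A\le K$ over the edges at any point of $F^{-1}(0)$, and $\sum1/B\le K$ over the edges at any point of $F^{-1}(1)$. This proves the last claim.

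Average these two inequalities over $\mu_0$ and $\mu_1$. By Lemma~\ref{lem:mu}, both distributions induce the same law on the edges in direction $i$. Writing $\mathbb E_i$ for its expectation, we get
\[
\sum_i\mathbb E_i\bigl[e^{-b_i}/A+e^{-a_i}/B\bigr]\le2K .
\]
Multiply by $n=e^{a_i+b_i}$, and in each direction choose an edge at or below the mean.
\end{IEEEproof}

Both ratios must therefore be large for many variables. The next lemma limits how they can grow together. For a set $S$ of children, write $A_S=\prod_{j\in S}(1+A_j)-1$, and define $B_S$ likewise.

\begin{lemma}\label{lem:gate}
Let $\bar Z_v$ be any multi-affine function of its independent children, with $\Delta_v\ne0$. For every set $S$ of children, with complement $S^c$,
\begin{equation}\label{eq:gate}
1\le\sqrt{A_S/A_v}+\sqrt{B_{S^c}/B_v}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Expand around the means under $x$:
\[
\bar Z_v=\sum_Jg_J\prod_{j\in J}(\bar Z_j-\mathbb E_x\bar Z_j),\qquad
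\Var_x\bar Z_v=\sum_{J\ne\emptyset}g_J^2\prod_{j\in J}\Var_x\bar Z_j .
\]
Let $t$ be the value of this multi-affine function when the children in $S$ take their means under $x^i$ and the others take their means under $x$. Since $\Delta_j^2=A_j\Var_x\bar Z_j$, the Cauchy--Schwarz inequality gives
\[
(t-\mathbb E_x\bar Z_v)^2=\Bigl(\sum_{\emptyset\ne J\subseteq S}g_J\prod_{j\in J}\Delta_j\Bigr)^2\le A_S\Var_x\bar Z_v=\Delta_v^2\,\frac{A_S}{A_v}.
\]
Expanding around the means under $x^i$ gives $(t-\mathbb E_{x^i}\bar Z_v)^2\le\Delta_v^2B_{S^c}/B_v$ in the same way. The triangle inequality proves \eqref{eq:gate}.
\end{IEEEproof}

For \textsc{nand} gates and two-input gates, this yields a length--width inequality. For $a,b\ge0$ define
\begin{equation}\label{eq:Gamma}
\Gamma(a,b)=\min_{u\ge u_0}\Psi(u)\Bigl(1+\frac au\Bigr)\Bigl(1+\frac bu\Bigr).
\end{equation}
This function is symmetric and nondecreasing. For $s\ge1$ and $t\ge0$ it satisfies
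\begin{equation}\label{eq:Gprop}
\Gamma(a,sb)\le s\,\Gamma(a,b),\qquad\Gamma(a,b+t)\le(1+t/u_0)\,\Gamma(a,b).
\end{equation}

\begin{lemma}\label{lem:area}
In $\mc N_k$ or $\mc B_2$, every edge in direction $i$ satisfies
$\mc E_i\ge c\,\Gamma\bigl(\ln(1+A),\ln(1+B)\bigr)$.
\end{lemma}
\begin{IEEEproof}
For a \textsc{nand} gate, $G_v$ is an affine function of the product of its arguments. Splitting this product, we may assume that every node has at most two children. Put $a=\ln(1+A)$, $b=\ln(1+B)$, and
\[
\phi_v=\min\{a,\ln(1+A_v)\},\qquad\omega_v=\min\{b,\ln(1+B_v)\}.
\]
Taking $S$ full and $S$ empty in \eqref{eq:gate} shows that $\phi_v\le\sum_j\phi_j$ and $\omega_v\le\sum_j\omega_j$. These bounds are trivial if $\Delta_v=0$. In particular, the product $\phi\omega$ does not increase at a node with one child.

Suppose that $v$ has children $1$ and $2$. We claim that
\begin{equation}\label{eq:corner}
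(\phi_v-\phi_1)_+\,(\omega_v-\omega_2)_+\le4 .
\end{equation}
Let $s=\phi_v-\phi_1$ and $t=\omega_v-\omega_2$ both be positive. Then $\phi_1=\ln(1+A_1)$ and $A_1<A_v$, so $A_1/A_v\le(1+A_1)/(1+A_v)\le e^{-s}$. Likewise $B_2/B_v\le e^{-t}$. By \eqref{eq:gate},
\[
1\le e^{-s/2}+e^{-t/2}\le\frac1{1+s/2}+\frac1{1+t/2},
\]
which gives $st\le4$. The same holds with the children exchanged.

Now consider the rectangle $[0,\phi_v]\times[0,\omega_v]$. Remove $[0,\phi_1]\times[0,\omega_1]$ and $[\phi_v-\phi_2,\phi_v]\times[\omega_v-\omega_2,\omega_v]$. Since $\phi_v\le\phi_1+\phi_2$ and $\omega_v\le\omega_1+\omega_2$, what remains lies in two corner rectangles. Their areas are the two products bounded in \eqref{eq:corner}. Thus $\phi_v\omega_v\le\phi_1\omega_1+\phi_2\omega_2+8$. There are fewer two-child nodes than leaves, so
\[
ab\le\sum_{\ell\in\mc L_i}\bigl(\min(a,U_\ell)\min(b,U_\ell)+8\bigr)\le C\sum_{\ell\in\mc L_i}\min(a,u_\ell)\min(b,u_\ell).
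\]
The second step uses $u_\ell\ge\ln2$ and $a,b\ge\ln(1+1/K)$. Finally, $\min(a,u)\le2a/(1+a/u)$. By \eqref{eq:Gamma}, each summand on the right is therefore at most $4ab\,\Psi(u_\ell)/\Gamma(a,b)$. Dividing by $ab$ proves the lemma.
\end{IEEEproof}

For general gates we extract an amplifier from the formula.

\begin{lemma}\label{lem:extract}
In $\mc B_k$, let $m=|\mc L_i|$. Every edge in direction $i$ with $A,B>1$ satisfies
\[
\bigl(\ln\min(A,B)\bigr)^{\alpha_k}\le\sum_{\ell\in\mc L_i}\bigl(U_\ell+\ln(4m^2)\bigr)^{\alpha_k}.
\]
\end{lemma}
\begin{IEEEproof}
Let $m_v$ count the leaves of $\mc L_i$ below $v$. Put $D=\ln(4m^2)$ and
\[
\phi_v=D+\ln\max(1,A_v/m_v^2),\qquad\omega_v=D+\ln\max(1,B_v/m_v^2).
\]
Write $m(S),\phi(S),\omega(S)$ for sums over a set $S$ of children. We claim that for every $S$,
\begin{equation}\label{eq:block}
\phi(S)\ge\phi_v\quad\text{or}\quad\omega(S^c)\ge\omega_v .
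\end{equation}
This is clear if $\Delta_v=0$. Otherwise compare \eqref{eq:gate} with $1=m(S)/m_v+m(S^c)/m_v$. Either $S\ne\emptyset$ and $A_v/m_v^2\le A_S/m(S)^2$, or the corresponding statement holds for $S^c$ and $B$. By symmetry assume the former. If $|S|=1$, then $\phi_v\le\phi(S)$ at once. If $|S|=s\ge2$, use $1+A_j\le2m_j^2e^{\phi_j-D}$ to get
\[
\frac{A_S}{m(S)^2}\le2^sm^{2(s-1)}e^{\phi(S)-sD}\le e^{\phi(S)-D}.
\]
Again $\phi_v\le\phi(S)$, which proves \eqref{eq:block}.

At each node $v$, place the monotone gate that outputs $1$ exactly when the set $S$ of children equal to $1$ has $\phi(S)\ge\phi_v$. It outputs $0$ on the empty set and, by \eqref{eq:block}, $1$ on the full set. Give leaf $\ell$ the weight $\phi_\ell=\omega_\ell\le U_\ell+D$. By induction and \eqref{eq:block}, output $1$ at $v$ requires ones of weight at least $\phi_v$, and output $0$ requires zeros of weight at least $\omega_v$. At the root, $\phi\ge\ln A$ and $\omega\ge\ln B$. Lemma~\ref{lem:weighted} completes the proof.
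\end{IEEEproof}

\subsection{Minimum Energy Requirement}
The matching construction uses many weak gates near the leaves and a few strong gates near the root.

\begin{lemma}\label{lem:upper}
Suppose that $\Psi(u)=O(e^{u/\beta})$ for some $\beta>0$. Let $\rho=\beta/3$, let $\bar\alpha$ be admissible, and take $C_1,u_1$ from Lemma~\ref{lem:restore}. For all $u\ge u_1$,
\[
\Hhet(L)\le C\,\Psi\bigl((2+1/\rho)u\bigr)\Bigl(1+\frac{\ln L}u\Bigr)^{\bar\alpha+\ln C_1/\ln(1+\rho)},
\]
where $C$ may depend on $\beta$ and $\bar\alpha$ but not on $u$ or $L$.
\end{lemma}
\begin{IEEEproof}
For $t\ge0$ put $u^{(t)}=(1+\rho)^tu$ and $m_t=\exp(u^{(t+1)}/\rho)$. Then $m_{t+1}=m_t\exp(u^{(t+1)})$, and $\Psi(3u^{(t+1)})\le C_2m_t$ for a constant $C_2$. By \eqref{eq:base}, $R(\min(m_0,L),u)\le\Psi((2+1/\rho)u)$, which settles the case $L\le m_0$.

By Lemma~\ref{lem:restore}, each step multiplies $\max\{R(m_t,u^{(t)}),C_2\}$ by at most $C_1(1+\rho)^{\bar\alpha}$. Stop at the first $t$ with $m_t\ge L$, and use $M=L$ in that step. Since $m_{t-1}<L$, we have $(1+\rho)^t<\rho\ln L/u$. The bound follows.
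\end{IEEEproof}

\begin{theorem}\label{thm:het}
Let $\alpha$ be the exponent of the library, and put
\[
\Lambda(L)=\min_{u\ge u_0}\Psi(u)\Bigl(1+\frac{\ln L}u\Bigr)^\alpha,\qquad
\Lambda'(L)=\min_{u\ge u_0}\Psi(u)\Bigl(1+\frac{\ln L}{u+\ln\ln L}\Bigr)^\alpha .
\]
For every physical $\chi$, we have $\Hhet(L)\ge c\Lambda(L)$ in $\mc N_k$ and $\mc B_2$, and $\Hhet(L)\ge c\Lambda'(L)$ in $\mc B_k$. If $\chi(E)$ decays faster than every power of $E$, then in either library
\[
\Hhet(L)=\Lambda(L)\,(\ln L)^{o(1)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $F$ be the complete binary \textsc{nand} tree of even depth with $n$ variables, where $L/4<n\le L$. As an \textsc{and-or} tree it has $a_i=b_i=\frac12\ln n$. By Lemma~\ref{lem:share}, at least $n/2$ variables have an edge with $A,B\ge\sqrt n/(4K)$. It suffices to bound $\mc E_i$ for each of these variables.

In $\mc N_k$ and $\mc B_2$, Lemma~\ref{lem:area} and \eqref{eq:Gprop} give $\mc E_i\ge c\,\Gamma(\ln L,\ln L)=c\Lambda(L)$.

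In $\mc B_k$, note that $\Lambda'(L)=O(\ln^2L)$, as $\alpha\le2$. If $|\mc L_i|\ge\ln^2L$, then $\mc E_i\ge E_{\min}\ln^2L\ge c\Lambda'(L)$. Otherwise put $r_\ell=(u_\ell+\ln\ln L)/\ln L$. Lemma~\ref{lem:extract} gives $\sum_\ell r_\ell^\alpha\ge c$, and hence $\sum_\ell\min(1,r_\ell)^\alpha\ge c$. Also,
\[
\Psi(u_\ell)\ge\Lambda'(L)(1+1/r_\ell)^{-\alpha}\ge2^{-\alpha}\Lambda'(L)\min(1,r_\ell)^\alpha .
\]
Summing over $\ell$ gives $\mc E_i\ge c\Lambda'(L)$.

Since $\Lambda'(L)\ge c\Lambda(L)/(\ln\ln L)^\alpha$, it remains to prove the upper bound in the last claim. The hypothesis says that $\Psi(u)=O(e^{u/\beta})$ for every $\beta>0$. Given $\eta>0$, choose an admissible $\bar\alpha\le\alpha+\eta$. Then choose $\beta\ge3$ with $\ln C_1/\ln(1+\beta/3)\le\eta$. Let $u^*$ attain $\Lambda(L)$, and apply Lemma~\ref{lem:upper} with $u=\max(u^*/3,u_1)$. This gives $\Hhet(L)=O_\eta(\Lambda(L)(\ln L)^{2\eta})$.
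\end{IEEEproof}

\subsection{Minimum Energy for Device Technologies}
\subsubsection{Stretched exponential energy-failure function}
Up to a constant factor, the minimum in $\Lambda$ is attained at $u=\ln L$ or at $u=u_0$. The two choices trade places at $\beta=1/\alpha$.

\begin{corollary}\label{cor:stretched}
Let $\chi$ be stretched exponential.
\begin{enumerate}
\item If $\beta>1/\alpha$, then $\Hhet(L)=\Theta((\ln L)^{1/\beta})=\Theta(\Hhom(L))$.
\item If $\beta\le1/\alpha$, then $\Hhet(L)=(\ln L)^{\alpha+o(1)}$.
\item In $\mc N_k$ and $\mc B_2$, if $\beta\le\frac12$, then
$c\ln^2L\le\Hhet(L)\le2^{O(\log^*L)}\ln^2L$, where $\log^*$ is the iterated logarithm. At $\beta=\frac12$, $\Hhet(L)=\Theta(\ln^2L)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $1/\beta<\alpha$, and consider the expression minimized in $\Lambda'$. For $u\ge\ln L$ it is $\Omega((\ln L)^{1/\beta})$. For $\ln\ln L\le u\le\ln L$ it is $\Omega(u^{1/\beta-\alpha}(\ln L)^\alpha)$. For smaller $u$ it is $\Omega((\ln L/\ln\ln L)^\alpha)$. All three bounds are $\Omega((\ln L)^{1/\beta})$. Since $\Lambda\ge\Lambda'$ and $\Hhet\le\Hhom$, part 1 follows from Theorem~\ref{thm:het} and Corollary~\ref{cor:hom}.

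If $1/\beta\ge\alpha$, then $\Lambda(L)=\Theta((\ln L)^\alpha)$. This gives part 2 and the lower bound in part 3.

For the upper bound in part 3, let $M$ be large. Apply Lemma~\ref{lem:restore} with $\bar\alpha=2$, $m=(\ln M)^{1/\beta}$, $u=\ln m$, and $u'=\ln M$. Then $\Psi(3u')/m\le C_2$ for a constant $C_2$. So the function $f(M)=\max\{R(M,\ln M),C_2\}/\ln^2M$ satisfies $f(M)\le C_1f((\ln M)^{1/\beta})$. Starting from $L$, we reach a bounded argument in $O(\log^*L)$ steps. At $\beta=\frac12$, use Corollary~\ref{cor:hom} instead.
\end{IEEEproof}

\subsubsection{Polynomial energy-failure function}
Strong gates are now so expensive that a formula must restore its signals at many scales.

\begin{corollary}\label{cor:poly}
Let $\chi$ be polynomial. For every admissible $\bar\alpha$,
\[
(\ln L)^{\max\{\alpha,\,1/(4k\beta)\}-o(1)}\le\Hhet(L)\le C(\ln L)^{\bar\alpha+\ln C_1/\ln(1+\beta/3)}.
\]
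In particular, $\Hhet(L)=(\ln L)^{\Theta(1+1/\beta)}$ for large $L$, where the constants in the exponent depend only on $k$.
\end{corollary}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:upper} with $u=u_1$. The lower bound with exponent $\alpha$ follows from Theorem~\ref{thm:het}, since $\Lambda(L)=\Theta((\ln L)^\alpha)$.

It remains to treat $\tau=1/(4k\beta)>1$. Take the conjunction of $n=\Theta(L)$ variables at the all-ones input, and let $I$ contain all variables. Apply \eqref{eq:flow} with $h(\lambda)=(\lambda_+)^\tau$. If a gate child has $\lambda_j\ge2k\tau U_v$, then
\[
h(\lambda_j+2U_vz_j)\le\Bigl(1+\frac{z_j}{k\tau}\Bigr)^\tau h(\lambda_j)\le e^{z_j/k}h(\lambda_j),
\]
so its term is at most $T_jh(\lambda_j)$. Otherwise $T_j\le e^{\lambda_j}\le e^{U_v/(2\beta)}$. Its term is then at most
\[
e^{U_v/(2\beta)}\bigl((2k\tau+2)U_v\bigr)^\tau=O(\Psi(u_v)).
\]
The leaf terms are also $O(\Psi(u_v))$. By induction, $T_vh(\lambda_v)$ is at most a constant times the energy of the subtree at $v$. At the root, $T\ge(1-2\delta)n$ and $\lambda\ge\ln T$. The energy is therefore $\Omega(n(\ln n)^\tau)$.
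\end{IEEEproof}

\begin{remark}
Under the polynomial law, Corollaries~\ref{cor:hom} and \ref{cor:poly} show that heterogeneity saves a factor $\exp(\Theta(\sqrt{\ln n}))$ on every \textsc{and-or} tree.
\end{remark}

\section{Energy Allocation for a Given Tree}\label{sec:tree}
A particular tree may cost much less than the worst case. The pairs $(a_i,b_i)$ of \eqref{eq:ab} determine its cost. Up to a constant factor, $e^{-a_i}$ is the error budget of variable $i$ for a false $1$, and $e^{-b_i}$ is its budget for a false $0$.

\begin{theorem}\label{thm:tree}
Let the library be $\mc N_k$ or $\mc B_2$, and let $F$ be any \textsc{and-or} tree on $n$ variables. For every physical $\chi$,
\begin{equation}\label{eq:treeLB}
\Ehet(F)\ge c\sum_i\Gamma(a_i,b_i).
\end{equation}
If $\chi$ is stretched exponential, then $c\,\Phi(F)\le\Ehet(F)\le C(\ln\ln n)^{1/\beta}\,\Phi(F)$, where
\[
\Phi(F)=\ln n\sum_i\bigl(1+\min(a_i,b_i)\bigr)^{\min(1/\beta,2)-1}.
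\]
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Take the edges of Lemma~\ref{lem:share}, and put $t_i=\ln\max(1,\xi_i)$. Then $\sum_it_i\le2Kn$, and Lemma~\ref{lem:area} gives
\[
\mc E_i\ge c\,\Gamma\bigl((a_i-t_i)_+,(b_i-t_i)_+\bigr).
\]
If $t_i\le\frac12\min(a_i,b_i)$, then $\Gamma(a_i,b_i)\le C\mc E_i$ by \eqref{eq:Gprop}. Every other variable has
\[
\Gamma(a_i,b_i)\le\Gamma(\ln n,2t_i)\le(1+2t_i/u_0)\,\Gamma(\ln n,0),
\]
so these variables contribute $O(n\,\Gamma(\ln n,0))$ in total. On the other hand, at least $n/2$ variables have $t_i\le4K$. Since $\max(a_i,b_i)\ge\frac12\ln n$, each of them has $\mc E_i\ge c\,\Gamma(\ln n,0)$. This proves \eqref{eq:treeLB}.

\emph{Closed form.} From now on $\chi$ is stretched exponential. Let $a\ge b$ and $a+b=\ln n$. The expression minimized in \eqref{eq:Gamma} is at least $ca(u^{1/\beta-1}+bu^{1/\beta-2})$. If $1/\beta\le2$, this is $\Omega(a(1+b)^{1/\beta-1})$, and the choice $u=\max(u_0,b)$ attains that order. If $1/\beta\ge2$, it is $\Omega(a(1+b))$, and $u=u_0$ attains that order. Thus $\sum_i\Gamma(a_i,b_i)=\Theta(\Phi(F))$.

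\emph{Layout.} Apply Lemma~\ref{lem:cut} to the \textsc{and-or} tree with $m=(\ln n)^{2+1/\beta}$. A piece that is not fed by a marked gate is a whole subtree, and we make it one slot.

Now take a piece with top gate $v$ that is fed by a marked gate $w$ of value $y$. It consists of a path from $w$ up to $v$, with side subtrees that hold at most $m$ literals in all. Let $P$ be the conjunction of the side subtrees at the \textsc{and} gates of the path. Let $Q$ be the disjunction of those at the \textsc{or} gates. Empty conjunctions and disjunctions are error-free constants. Let $f_0$ be the piece with $y$ set to $0$. Then $f_0\le Q$, with equality when $P=1$. The piece depends on $y$ only when $P=1$ and $Q=0$, and then it equals $y$. It therefore computes
\begin{equation}\label{eq:piece}
(y\wedge P)\vee(Q\wedge f_0).
\end{equation}
Replace the piece by \eqref{eq:piece}, and make $P$, $Q$, and $f_0$ slots. There are $O(n/m)$ slots, and each variable lies in at most two of them.

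Call a noisy formula \emph{$(a,b)$-safe} if, on every input, it gives a false $1$ with probability at most $\frac\delta2e^{-a}$ and a false $0$ with probability at most $\frac\delta2e^{-b}$. We require the following safety of the slots in a piece with top gate $v$:
\begin{align*}
\text{whole subtree: }&(a_v,\ b_v), & f_0:\ &(a_v+1,\ b_v+1),\\
P:\ &(a_v+1,\ b_v+\ln n_v), & Q:\ &(a_v+\ln n_v,\ b_v+1).
\end{align*}

\emph{Reliability.} Suppose for now that the gates outside the slots are noiseless. We show by induction that every marked gate $v$, and every top $v$ of a piece, is $(a_v,b_v)$-safe. At a marked \textsc{or} gate this follows from $\sum_je^{-a_j}=e^{-a_v}$ and $b_j=b_v$. A marked \textsc{and} gate is symmetric. For \eqref{eq:piece} there are four cases.
\begin{itemize}
\item The value is $0$ and $P=0$. Then $f_0=0$, and an error requires a false $1$ in $P$ or $f_0$. The claim holds since $2e^{-1}\le1$.
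\item The value is $0$ and $P=1$. Then $y=Q=0$, and an error requires a false $1$ in $y$ or $Q$. If the path has no \textsc{or} gate, then $Q$ is constant and $a_w=a_v$. Otherwise $e^{-a_w}\le e^{-a_v}(1-1/n_v)$, which leaves room for the error of $Q$.
\item The value is $1$ and $f_0=1$. Then $Q=1$, and an error requires a false $0$ in $Q$ or $f_0$. Argue as in the first case.
\item The value is $1$ and $f_0=0$. Then $y=P=1$, and an error requires a false $0$ in $y$ or $P$. Argue as in the second case, with $b$ in place of $a$.
\end{itemize}
The root thus errs with probability at most $\delta/2$.

\emph{Energy.} The requirement $(a,b)$ of a slot has $a,b\le1+\ln n$. For every variable $i$ in the slot, it also satisfies
\begin{equation}\label{eq:req}
a\le a_i+O(\ln m),\qquad b\le b_i+O(\ln m).
\end{equation}
As $a_i\ge a_v$ and $b_i\ge b_v$, only the terms $\ln n_v$ need checking. A variable of $Q$ lies in a side subtree at some \textsc{or} gate $g$. Hence $a_i\ge a_v+\ln(n_g/m)$, while $n_v\le n_g+m\le(m+1)n_g$. The slot $P$ is symmetric.

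Let $u\ge C_3\ln\ln n$, where $C_3$ is a large constant. A slot with $t$ literals can be written with $O(t)$ library gates. At strength $u$, one copy errs with probability at most $O(m)e^{-u}\le e^{-u/2}$. Put $r=1+\lceil4a/u\rceil$ and $s=1+\lceil4b/u\rceil$, so that $r,s\le e^{u/4}$. Take the disjunction of $s$ conjunctions, each of $r$ independent copies. With noiseless connectives, the probabilities of a false $1$ and a false $0$ are at most
\[
se^{-ru/2}\le e^{-u/4}e^{-a}\qquad\text{and}\qquad(re^{-u/2})^s\le e^{-u/4}e^{-b}.
\]
The slot is therefore $(a,b)$-safe. Its copies cost $O(t\,\Psi(u)(1+a/u)(1+b/u))$.

Choose the variable $i$ of the slot with the least $\Gamma(a_i,b_i)$. Let $u$ be the larger of $C_3\ln\ln n$ and the minimizer in $\Gamma(a_i,b_i)$. By \eqref{eq:req}, the copies cost $O(t(\ln\ln n)^{1/\beta}\Gamma(a_i,b_i))$. Summing over slots gives $O((\ln\ln n)^{1/\beta}\Phi(F))$.

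The gates treated as noiseless amount to $O((n/m)\ln^2n)$ library gates. Give them strength $2\ln n$. They cost $O(n)$ in total, and the probability that any of them fails is less than $\delta/2$.
\end{IEEEproof}

\begin{remark}
One upward pass computes the sizes $n_v$, and one downward pass computes \eqref{eq:ab}. Thus $\Phi(F)$ takes $O(n)$ arithmetic operations to evaluate. The lower bound holds for every formula that computes $F$, whether or not it resembles the given tree.
\end{remark}

\section{Examples and Practical Insights}
We apply Theorem~\ref{thm:tree} to three functions. A conjunction has $a_i=0$, so $\Phi=n\ln n$. In a line of arbitrary \textsc{and} and \textsc{or} gates, a variable attached to gate $v$ has $\min(a_i,b_i)\le\ln(n/n_v)$. These bounds sum to $O(n)$, so $\Phi=\Theta(n\ln n)$. The complete binary \textsc{nand} tree of even depth has $a_i=b_i=\frac12\ln n$, which makes $\Phi$ as large as possible. For \textsc{nand} gates with the spin law $\beta=\frac12$, the minimum energies are as follows.

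\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Function & Homogeneous & Heterogeneous\\ \hline
Conjunction or line & $\Theta(n\ln^2n)$ & $n\ln n\,(\ln\ln n)^{O(1)}$\\
Complete \textsc{nand} tree & $\Theta(n\ln^2n)$ & $\Theta(n\ln^2n)$
\end{tabular}
\end{center}

The linear lower bound of \cite{CV} for symmetric trees is therefore not attainable for these functions. Under the exponential law $\beta=1$, every \textsc{and-or} tree needs $\Theta(n\ln n)$ energy with \textsc{nand} gates, and uniform allocation is optimal up to a constant factor.

The library matters as much as the device. Spin devices with \textsc{nand} gates lie exactly at the critical value $\beta=1/\alpha$, and heterogeneity gains only a constant factor in the worst case. With general three-input gates, which include majority, the critical value rises to $1/\log_23\approx0.63$. The worst-case overhead of spin devices then falls to $(\ln L)^{\log_23+o(1)}$ with heterogeneous gates, and stays at $\Theta(\ln^2L)$ with homogeneous ones.

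\section{Conclusion and Future Work}
For formulas of bounded fan-in with a positive minimum gate energy, we have compared the cost of reliability under common and individual operating points. For stretched exponential devices, the worst-case benefit of heterogeneity is governed by the comparison of $1/\beta$ with the amplification exponent of the library. For \textsc{nand} gates of this kind, we also gave a design for every \textsc{and-or} tree that is optimal up to a power of $\ln\ln n$.

Some gaps remain. We have not removed the factor $2^{O(\log^*L)}$ in Corollary~\ref{cor:stretched} or the factor $(\ln\ln n)^{1/\beta}$ in Theorem~\ref{thm:tree}. For the polynomial law, our exponents match only up to constant factors. For $k\ge4$ we give only bounds on $\alpha_k$. Finally, our lower bounds use the independence of subtrees, so they do not apply to neural networks or other circuits with fan-out.

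\begin{thebibliography}{99}
\bibitem{Kish} L.~B. Kish, ``Moore's law and the energy requirement of computing versus performance,'' \emph{IEE Proc. Circuits Devices Syst.}, vol.~151, no.~2, pp. 190--194, 2004.
\bibitem{Butler} W.~H. Butler \emph{et al.}, ``Switching distributions for perpendicular spin-torque devices within the macrospin approximation,'' \emph{IEEE Trans. Magn.}, vol.~48, no.~12, pp. 4684--4700, 2012.
\bibitem{CV} A.~Chatterjee and L.~R. Varshney, ``Energy-reliability limits in nanoscale feedforward neural networks and formulas,'' arXiv:1607.03572.
\bibitem{vN} J.~von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}. Princeton Univ. Press, 1956, pp. 43--98.
\bibitem{Pip85} N.~Pippenger, ``On networks of noisy gates,'' in \emph{Proc. 26th Annu. Symp. Found. Comput. Sci.}, 1985, pp. 30--38.
\bibitem{DO} R.~L. Dobrushin and S.~I. Ortyukov, ``Lower bound for the redundancy of self-correcting arrangements of unreliable functional elements,'' \emph{Probl. Inf. Transm.}, vol.~13, no.~1, 1977.
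\bibitem{PST} N.~Pippenger, G.~D. Stamoulis, and J.~N. Tsitsiklis, ``On a lower bound for the redundancy of reliable networks with noisy gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~3, pp. 639--643, 1991.
\bibitem{GG} P.~G\'acs and A.~G\'al, ``Lower bounds for the complexity of reliable Boolean circuits with noisy gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~2, pp. 579--583, 1994.
\bibitem{ABNPS} A.~Antoniadis, N.~Barcelo, M.~Nugent, K.~Pruhs, and M.~Scquizzato, ``Energy-efficient circuit design,'' in \emph{Proc. 5th Conf. Innov. Theor. Comput. Sci.}, 2014, pp. 303--312.
\bibitem{BNPS} N.~Barcelo, M.~Nugent, K.~Pruhs, and M.~Scquizzato, ``The power of heterogeneity in near-threshold computing,'' in \emph{Proc. Int. Green Sustain. Comput. Conf.}, 2015.
\bibitem{YGK} Y.~Yang, P.~Grover, and S.~Kar, ``Computing linear transformations with unreliable components,'' arXiv:1506.07234.
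\bibitem{Pip88} N.~Pippenger, ``Reliable computation by formulas in the presence of noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp. 194--197, 1988.
\bibitem{ES} W.~S. Evans and L.~J. Schulman, ``Signal propagation and noisy circuits,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, pp. 2367--2373, 1999.
\bibitem{MS} E.~F. Moore and C.~E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, pp. 191--208 and 281--297, 1956.
\bibitem{Bop} R.~B. Boppana, ``Amplification of probabilistic Boolean formulas,'' in \emph{Advances in Computing Research}, vol.~5. JAI Press, 1989, pp. 27--45.
\bibitem{DZ} M.~Dubiner and U.~Zwick, ``Amplification by read-once formulas,'' \emph{SIAM J. Comput.}, vol.~26, no.~1, pp. 15--38, 1997.
\bibitem{GM} A.~Gupta and S.~Mahajan, ``Using amplification to compute majority with small majority gates,'' \emph{Comput. Complexity}, vol.~6, pp. 46--63, 1996.
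\bibitem{Brent} R.~P. Brent, ``The parallel evaluation of general arithmetic expressions,'' \emph{J. ACM}, vol.~21, no.~2, pp. 201--206, 1974.
\bibitem{SW} M.~Saks and A.~Wigderson, ``Probabilistic Boolean decision trees and the complexity of evaluating game trees,'' in \emph{Proc. 27th Annu. Symp. Found. Comput. Sci.}, 1986, pp. 29--38.
\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:alpha}]
The formula $(y_1\wedge y_2)\vee(y_3\wedge y_4)$ has distance $2$. The $k$-input gate with threshold $\lceil k/2\rceil$ has distance $\lceil k/2\rceil$. These give the upper bounds.

For a node $v$ of an amplifier, let $\phi_v$ be the least number of ones that gives output $1$, and $\omega_v$ the least number of zeros that gives output $0$. To prove $\alpha_k\ge\gamma$, it suffices to show that at every gate
\begin{equation}\label{eq:local}
(\phi_v\omega_v)^{\gamma/2}\le\sum_j(\phi_j\omega_j)^{\gamma/2}.
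\end{equation}
At a two-input \textsc{and} gate, $\phi_v=\phi_1+\phi_2$ and $\omega_v=\min(\omega_1,\omega_2)$. So \eqref{eq:local} holds for $\gamma=2$, and hence for $0<\gamma\le2$. The \textsc{or} gate is symmetric. This is the argument of \cite{MS}, and it gives $\alpha_2=2$.

For the remaining cases, rescale so that $\phi_v=\omega_v=1$. Every nonconstant monotone gate with three inputs, except majority, is a read-once combination of \textsc{and} and \textsc{or} gates. At a majority gate, the vectors $(\phi_j)$ and $(\omega_j)$ are nonnegative and have all pair sums at least $1$. The right side of \eqref{eq:local} is nondecreasing and concave in each vector separately. We may thus take each vector to be a vertex of this region, namely $(\frac12,\frac12,\frac12)$ or a permutation of $(0,1,1)$. The right side is then $3\cdot2^{-\gamma}$, or $2\cdot2^{-\gamma/2}$, or at least $1$. Each value is at least $1$ for $\gamma=\log_23$.

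For general $k$, monotonicity shows that every set $S$ of children has $\phi(S)\ge1$ or $\omega(S^c)\ge1$. This remains true after all $\phi_j,\omega_j$ are capped at $1$. Put $w_j=\sqrt{\phi_j\omega_j}$. We use the following fact. If $X,Y>0$ and every $S$ has $\phi(S)\ge X$ or $\omega(S^c)\ge Y$, then
\begin{equation}\label{eq:pivot}
\sum_jw_j+\max_jw_j\ge2\sqrt{XY}.
\end{equation}
To see this, order the children by increasing $\phi_j/\omega_j$. Let $t$ be the first index with $\sum_{j\le t}\phi_j\ge X$. Then $\sum_{j\ge t}\omega_j\ge Y$. With $\rho=\sqrt{\phi_t/\omega_t}$, we have $\phi_j\le\rho w_j$ for $j\le t$ and $\omega_j\le w_j/\rho$ for $j\ge t$. Hence $XY\le(\sum_{j\le t}w_j)(\sum_{j\ge t}w_j)$, which implies \eqref{eq:pivot}.

Let the largest $w_j$ be $1-\eta$, and let $\Sigma$ be the sum of the others. We may assume $\eta>0$. By \eqref{eq:pivot}, $\Sigma\ge2\eta$. The largest child has $\phi_j\le1-\eta$ or $\omega_j\le1-\eta$, and by symmetry we assume the former. Placing this child in $S$ shows that the other children satisfy the hypothesis of \eqref{eq:pivot} with $X=\eta$ and $Y=1$. So $\Sigma\ge\sqrt\eta$ as well. For $\gamma=1+\ln2/\ln(2ek)$ we get $\Sigma^\gamma\ge(2\eta)^{2-\gamma}(\sqrt\eta)^{2\gamma-2}=2^{2-\gamma}\eta$. By convexity,
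\[
\sum_jw_j^\gamma\ge(1-\eta)^\gamma+k^{1-\gamma}\Sigma^\gamma\ge1-\gamma\eta+2(2k)^{1-\gamma}\eta=1+(e^{\gamma-1}-\gamma)\eta\ge1 .
\]
This proves \eqref{eq:local}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:weighted}]
Put $\rho_\ell=w_\ell/W$, and suppose that $\sum_\ell\rho_\ell^{\alpha_k}<1$. Then all $\rho_\ell<1$, and $\sum_\ell\rho_\ell^\gamma\le1$ for some $0<\gamma<\alpha_k$. Replacing each leaf $\ell$ by an amplifier of distance $\rho_\ell r$ shows that $N_k(r)\le\sum_\ell N_k(\rho_\ell r)$.

Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $\rho_\ell$. We claim that $N_k(r)\le(r/\rho_{\min})^\gamma$ for all $r\ge\rho_{\min}$. This holds for $r\le1$, where $N_k(r)=1$. The recurrence extends it from $r\le\rho_{\max}^{-t}$ to $r\le\rho_{\max}^{-t-1}$ for each $t\ge0$. For large integers $r$, the claim contradicts $N_k(r)\ge r^{\alpha_k}$.
\end{IEEEproof}

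\begin{IEEEproof}[Proof of Lemma~\ref{lem:cut}]
Work upwards from the leaves. Mark a gate if, together with the unmarked gates connected to it from below, it forms a set of more than $m$ gates. These sets are disjoint, so at most $M/m$ gates are marked. Every unmarked component now has at most $m$ gates.

Next mark the lowest common ancestor of every two marked gates. This at most doubles the number of marks, and the resulting set is closed under lowest common ancestors. If two marked gates fed one piece, their lowest common ancestor would lie in that piece, which is impossible. Finally, the top of each piece is the root or a child of a marked gate, which bounds the number of pieces.
\end{IEEEproof}

\end{document}
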